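# Asymptotically Exact Regret and Risk for ℓ₁ Log-Density Models: Worst-Case Dictionaries under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Barron and Luo established the validity of $\ell_1$ penalties for log-densities built from bounded terms, and raised the case of terms that satisfy only moment conditions. We determine how far their bounds can be improved and extended when the conditions are imposed under the reference density. Fix an $\ell_1$ radius $V$ below the point at which exponential moments cease to be controlled. For the worst dictionary of $p$ terms, the minimax coding regret is asymptotic to $W(V)\sqrt{2n\log(p/\sqrt n)}$, and the minimax Bhattacharyya risk is asymptotic to $1/(4n)$ times this. These statements hold when $\log p=o(n)$ and $p\ge n^a$ for some $a>1/2$. The function $W$ is given by a variational formula. It equals $V$ for bounded terms, grows quadratically for sub-Gaussian terms, and has order $V/\sqrt{1-V^2}$ for sub-exponential terms. It also gives the exact constant for $K$-term approximation, and a multiple of it is a valid penalty with a Hellinger risk bound at every sample size.

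## I. INTRODUCTION

The minimum description-length principle asks that a penalty be large enough to pay for describing the fitted function. Such penalties lead to risk bounds through the index of resolvability [1], [10]. For log-densities in the span of a dictionary, Barron and Luo [3], following [2], showed that a multiple of the $\ell_1$ norm of the coefficients suffices when the terms are normalized in supremum norm. They close that discussion by turning to unbounded terms under moment conditions, as in Gaussian graphical models. Here we find the exact price of such conditions. The lower bounds apply to all codes and estimators, and they cover the bounded case as well.

We first fix notation. A dictionary consists of a reference distribution $P_0$, with density $p_0$, and a set $\mathcal H$ of $p$ real functions. Any weights are absorbed into the functions. Put
$$f_\theta=\sum_h\theta_hh,\qquad p_f=\frac{p_0e^f}{c_f},\qquad c_f=E_0e^f,$$
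and let $\mathcal F_V=\{f_\theta:\|\theta\|_1\le V\}$. The data $\underline X=(X_1,\dots,X_n)$ are i.i.d. We use the Kullback divergence $D$, the Bhattacharyya divergence $d(P,Q)=-2\log\int\sqrt{pq}$, and the squared Hellinger distance $H^2=\int(\sqrt p-\sqrt q)^2$. They satisfy $H^2\le d\le D$. In their arguments we often write $f$ for $P_f$.

When $|h|\le1$, Theorem 2.1 of [3] gives validity of the penalty $\sqrt{2n\log 2p}\,\|\theta\|_1+4\log 2p$. The resulting risk on $\mathcal F_V$ satisfies
$$E\,d(f^*,\hat f)\le V\sqrt{\frac{2\log 2p}{n}}+\frac{4\log 2p}{n}.\tag{1}$$

By a *moment condition* we mean a family of nondecreasing functions $\Psi:[0,\infty)\to[0,\infty]$. A random variable $T$ is *admissible* if $E\Psi(|T|)\le1$ for every $\Psi$ in the family, and we assume that some nonzero $T$ is admissible. Examples are uniform bounds, Orlicz norm bounds and Bernstein's condition. Admissibility is preserved by mixing laws, changing signs and stochastically decreasing $|T|$. A dictionary is admissible if each $h(X)$ is admissible under $P_0$. The critical radius is
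$$V_c=\sup\Big\{t\ge0:\ \sup_{T\text{ admissible}}Ee^{t|T|}<\infty\Big\}.$$
For $0\le V<V_c$ define
$$W(V)^2=\sup\frac{E\big[e^F(VT-F)^2\big]}{Ee^F},\qquad F=V\,E[T\mid Z].\tag{2}$$
The supremum is over pairs of random variables $(T,Z)$ with $T$ admissible. It is finite, and it is positive for $V>0$.

We study three quantities. In each, the outer supremum is over admissible dictionaries on arbitrary sample spaces. The first two are the minimax pointwise regret, in Shtarkov's form [16], and the minimax risk:
$$\mathrm{Reg}_{n,p}(V)=\sup_{|\mathcal H|=p}\log\int\sup_{f\in\mathcal F_V}p_f(\underline x),$$
$$\mathrm{Risk}_{n,p}(V)=\sup_{|\mathcal H|=p}\ \inf_{\hat P}\ \sup_{f\in\mathcal F_V}E_f\,d(P_f,\hat P).$$
Estimators may be randomized and need not lie in the model. The third is the approximation error
$$\mathrm{App}_K(V)=\sup_{\mathcal H}\ \sup_{f\in\mathcal F_V}\ \inf_gD(f\|g),$$
where $\mathcal H$ has any finite size and $g$ uses at most $K$ terms, with any coefficients for which $c_g<\infty$.

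*Theorem 1.1:* Fix a moment condition, a radius $0<V<V_c$ and a number $a>1/2$. Let $n\to\infty$ with $p\ge n^a$ and $\log p=o(n)$, and put
$$\rho=\log\frac p{\sqrt n},\qquad \epsilon=\sqrt{\frac{2\rho}n}.$$
Then
$$\mathrm{Reg}_{n,p}(V)\sim W(V)\,n\epsilon,\qquad \mathrm{Risk}_{n,p}(V)\sim\tfrac14W(V)\,\epsilon .$$
Moreover, $\mathrm{App}_K(V)\sim W(V)^2/(2K)$ as $K\to\infty$.

A penalty is *codelength valid* if $\int\sup_\theta p_{f_\theta}(\underline x)e^{-\mathrm{pen}(\theta)}\le1$. Restricting this supremum to $\mathcal F_V$ gives the following.

*Corollary 1.2:* In the setting of Theorem 1.1, suppose that $\varphi_n$ is nondecreasing and that $\varphi_n(\|\theta\|_1)$ is codelength valid for every admissible dictionary of size $p$. Then $\varphi_n(V)\ge(1-o(1))W(V)\sqrt{2n\rho}$.

For bounded terms $W(V)=V$. Thus, when also $\log n=o(\log p)$, the multiplier in [3] is asymptotically the smallest possible for coding, while (1) is asymptotically four times the minimax risk. For sub-Gaussian or sub-exponential terms $W(V)/(1+V)$ is unbounded, as shown in Section V. In those cases no fixed multiple of $\sqrt{n\log p}\,(1+\|\theta\|_1)$ is valid for all admissible dictionaries.

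Earlier work controls the terms in other ways. Dudík, Phillips and Schapire [6] bound the risk of $\ell_1$ regularized maximum entropy through the largest deviation of an empirical mean of a term. Kakade et al. [8] assume moment and restricted eigenvalue conditions at the target. Chatterjee and Barron [4] treat Gaussian graphical models with a multiplier that depends on the true covariance. Our conditions involve only the known $P_0$, so our lower bounds do not conflict with those results.

For normal means in an $\ell_1$ ball, Donoho and Johnstone [5] found the exact asymptotic risk, and Mourtada [12] studied the order of the regret. Miyaguchi and Yamanishi [11] obtained the worst-case regret over $\ell_1$ balls within a factor of two, for losses whose curvature is uniformly bounded in Euclidean norm. No such curvature bound is available here.

Section II gives the upper bounds for coding and approximation, together with a finite-sample risk bound. Section III constructs the least favorable dictionaries, and Section IV attains the risk constant. Section V evaluates $W$ and shows, in the Gaussian graphical model, that the rate can fail beyond $V_c$.

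## II. INFORMATION-THEORETIC VALIDITY OF A PENALTY FOR UNBOUNDED TERMS

Fix $0<V<V'<V_c$. Set $r=V'/V$ and $B=\sup_TEe^{V'|T|}$, and write $W=W(V)$. Constants $c,C$ and remainders in the upper bounds may depend on $V$ and the moment condition, but not on the dictionary. For $f,g\in\mathcal F_V$, convexity gives
$$E_0e^{r|f|}\le B,\qquad B^{-1}\le c_f\le B,\qquad E_fe^{(r-1)|g|}\le B^2.\tag{3}$$

Every $f\in\mathcal F_V$ can be written as $V\sum_hw_hh$, with $w$ a probability vector on $\mathcal H\cup-\mathcal H$. Put
$$v_f(x)=\sum_hw_h\big(Vh(x)-f(x)\big)^2.$$
Draw $X\sim P_0$ and $h\sim w$ independently. Then $T=h(X)$ is admissible, and the choice $Z=X$ in (2) shows that
$$E_fv_f\le W^2.\tag{4}$$

As in [3], we use Maurey's random representer [14],
$$\tilde f=\frac VK\sum_{k=1}^Kh_k,$$
with the $h_k$ drawn independently from $w$. Write $\tilde E$ for expectation over this draw. Since $\tilde E\tilde f(x)=f(x)$, every data sequence satisfies
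$$\frac1n\tilde E\log\frac{p_f(\underline x)}{p_{\tilde f}(\underline x)}=\tilde ED(f\|\tilde f)=\tilde E\log\frac{c_{\tilde f}}{c_f}.\tag{5}$$

Hoeffding's inequality no longer bounds (5). We replace it by a telescoping argument known for the genuine Bernstein–Durrmeyer operators of approximation theory [7], [13], [15], which we derive in the form needed.

Let $u$ be uniform on the simplex with vertices $e_1,\dots,e_{k+1}$ and centroid $\bar u$, and let $G$ be smooth there. Write $\partial_{ij}$ for differentiation along $e_i-e_j$, and set
$$\mathcal AG(u)=\sum_iu_i\nabla^2G(u)[e_i-u,e_i-u]=\sum_{i<j}u_iu_j\,\partial_{ij}^2G(u).$$
The product $u_iu_j$ vanishes at both ends of each chord in the direction $e_i-e_j$. Integration by parts therefore gives
$$E\mathcal AG=E\sum_{i<j}(u_i-u_j)\partial_{ij}G=(k+1)\,E\big[(u-\bar u)\cdot\nabla G\big].$$
The normal component of $u-\bar u$ is constant on the boundary. So the divergence theorem, applied to $(u-\bar u)G$, gives
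$$E\big[kG+(u-\bar u)\cdot\nabla G\big]=kE_\partial G,$$
where $E_\partial$ is the uniform average over the boundary. Hence
$$E_\partial G-EG=\frac{E\mathcal AG}{k(k+1)}.\tag{6}$$

Apply this to $G(u)=\log c_{f_u}$, where $f_u=V\sum_iu_ih_i$. By (4) at the function $f_u$,
$$\mathcal AG(u)=\sum_iu_i\mathrm{Var}_{f_u}(Vh_i-f_u)\le W^2.$$
Let $a_k$ be the mean of $\log c_{f_u}$ when $k$ terms are drawn from $w$ and their weights are uniform on the simplex. Averaging (6) over the terms gives
$$a_k-a_{k+1}\le \frac{W^2}{k(k+1)}.$$
The total weight placed on a given $h$ has mean $w_h$ and variance at most $2/(k+1)$. Thus $a_k\to\log c_f$, and summing over $k\ge K$ gives $a_K-\log c_f\le W^2/K$. Finally, convexity of $G$ gives $\tilde E\log c_{\tilde f}\le a_K$.

For large $K$ the bound can be halved. Put $Y=\tilde f-f$, so that $\tilde EY=0$ and $\tilde EY^2=v_f/K$ at each $x$. Using $\log t\le t-1$ and Taylor's formula,
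$$\tilde E\log\frac{c_{\tilde f}}{c_f}\le E_f\tilde E(e^Y-1)\le\frac{W^2}{2K}+\frac1{6c_f}E_0\tilde E\big[|Y|^3(e^f+e^{\tilde f})\big].$$
The Marcinkiewicz–Zygmund inequality at fixed $x$, together with (3), gives $E_0\tilde E|Y|^s\le C_sK^{-s/2}$ for $s\ge2$. Hölder's inequality with exponent $r$ then bounds the last term by $CK^{-3/2}$. We have proved the following.

*Lemma 2.1:* For an admissible dictionary, $V<V_c$, $f\in\mathcal F_V$ and every $K\ge1$,
$$\tilde ED(f\|\tilde f)\le\min\Big\{\frac{W^2}K,\ \frac{W^2}{2K}+\frac C{K^{3/2}}\Big\}.$$

This is the upper bound on $\mathrm{App}_K$. For the regret, the number $N_K$ of distinct $K$-term representers satisfies
$$\log N_K\le\log\binom{2p+K-1}K\le K\log\frac{e(2p+K)}K.\tag{7}$$
By (5), each $p_f(\underline x)$ is at most $\exp\{n\tilde ED(f\|\tilde f)\}$ times the likelihood of some representer. Take $K=\lceil W/\epsilon\rceil$. In the setting of Theorem 1.1, $K\to\infty$ and (7) is $(1+o(1))K\rho$. Therefore
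$$\mathrm{Reg}_{n,p}(V)\le(1+o(1))\Big(K\rho+\frac{nW^2}{2K}\Big)=(1+o(1))Wn\epsilon.\tag{8}$$

The first bound of Lemma 2.1 also gives a penalty that adapts to the radius. Fix any $\bar V<V_c$ and put $\delta=\sqrt{(\log4p)/n}$. The function $W(\cdot)$ is lower semicontinuous, being a supremum of continuous functions. So there is a largest $V_K\le\bar V$ with $W(V_K)\le K\delta$. Use the representers $(V_K/K)\sum_{k\le K}h_k$ for all $K\ge1$, with codelengths $L(\tilde f)=K\log4p$. These satisfy Kraft's inequality.

Given $f=f_\theta$ with $\|\theta\|_1\le\bar V$, take $K=\max\{1,\lceil W(\|\theta\|_1)/\delta\rceil\}$, so that $f\in\mathcal F_{V_K}$. By (5) and Lemma 2.1, for each data sequence some representer satisfies
$$\log\frac{p_f(\underline X)}{p_{\tilde f}(\underline X)}+nD(f\|\tilde f)+2L(\tilde f)\le4K\log4p\le\mathrm{pen}(\theta),\tag{9}$$
where
$$\mathrm{pen}(\theta)=4W(\|\theta\|_1)\sqrt{n\log4p}+4\log4p.$$
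In particular $p_fe^{-\mathrm{pen}(\theta)}\le\sum_{\tilde f}e^{-L(\tilde f)}p_{\tilde f}$, which gives codelength validity.

For the risk we follow the argument of [10]. Let the data have density $p^*$, and put
$$\Gamma=\sup_{\tilde f}\Big\{n\,d(P^*,P_{\tilde f})-\log\frac{p^*(\underline X)}{p_{\tilde f}(\underline X)}-2L(\tilde f)\Big\}.$$
Bounding the supremum by a sum gives $Ee^{\Gamma/2}\le1$, so $E\Gamma\le0$. The triangle inequality gives
$$\tfrac12H^2(P^*,P_f)\le d(P^*,P_{\tilde f})+D(f\|\tilde f).$$
With (9), it follows that for all $\|\theta\|_1\le\bar V$,
$$\frac n2H^2(P^*,P_{f_\theta})\le\Gamma+\log\frac{p^*(\underline X)}{p_{f_\theta}(\underline X)}+\mathrm{pen}(\theta).$$
Evaluating at the minimizer of the right side and taking expectations yields the conclusion of this section.

*Theorem 2.2:* Let the dictionary be admissible and let $\bar V<V_c$. The penalty above is codelength valid on $\|\theta\|_1\le\bar V$. If $\hat\theta$ minimizes $\log1/p_{f_\theta}(\underline X)+\mathrm{pen}(\theta)$ on this set, then for every $n$ and every i.i.d. source $P^*$,
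$$EH^2(P^*,P_{f_{\hat\theta}})\le2\inf_{\|\theta\|_1\le\bar V}\Big\{D(P^*\|P_{f_\theta})+4W(\|\theta\|_1)\sqrt{\frac{\log4p}n}\Big\}+\frac{8\log4p}n.$$

## III. LOWER BOUNDS FROM CONDITIONALLY INDEPENDENT TERMS

We now turn a nearly extremal pair in (2) into a dictionary. Its terms share a common component, which moves the probability toward a region where they fluctuate strongly. Their remaining components are conditionally independent, which makes the choice of terms hard to learn. The same coefficients pay for both effects.

First, it suffices to consider pairs with finitely many values. In (2) we may take $Z=F$. Round $T$ and $F$ toward zero to the grid $2^{-k}\mathbb Z\cap[-k,k]$, obtaining $T_k$ and $Z_k$. Then $T_k$ is admissible, and $VE[T_k\mid Z_k]\to F$ in $L_1$ by martingale convergence. The exponential moment at $V'$ gives uniform integrability, so the ratio in (2) converges.

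We may also arrange that $F$ is not constant. To do so, let $Z$ reveal $T$ on an independent event of small probability.

Fix such a finite pair, and let $\omega^2>0$ be its ratio in (2). Thus $\omega$ can be as close to $W$ as we wish. Constants in this section may depend on the pair.

Under $P_0$ let $X=(Z,T_1,\dots,T_p)$, where, given $Z$, the $T_j$ are independent with the conditional law of $T$. The functions $h_j(X)=T_j$ form an admissible dictionary. Define
$$\xi_j=VT_j-F(Z),\qquad v(Z)=E[\xi_j^2\mid Z],\qquad dQ\propto e^{F(Z)}dP_0 .$$
Under $Q$ the $\xi_j$ are bounded, and given $Z$ they are independent with mean zero. Also $E_Qv=\omega^2$. If $|\alpha_j|\le1/K$ and at most $2K$ of the $\alpha_j$ are nonzero, expansion of each factor gives
$$E_Q\Big[\exp\sum_j\alpha_j\xi_j\,\Big|\,Z\Big]=1+\tfrac12v(Z)\sum_j\alpha_j^2+O(K^{-2}).\tag{10}$$

Form $K$ disjoint blocks of $M=\lfloor p/K\rfloor$ indices. Let $J=(j_1,\dots,j_K)$ select one index from each block, and put $f_J=(V/K)\sum_kT_{j_k}$. Then $f_J\in\mathcal F_V$, and its distribution $P_J$ satisfies
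$$\frac{dP_J}{dQ}=\exp\Big\{\frac1K\sum_k\xi_{j_k}-\kappa\Big\},\qquad\kappa=\frac{\omega^2}{2K}+O(K^{-2}).\tag{11}$$
For both choices of $K$ made next, $\log M\sim\rho$.

*Regret.* Take $K=\lceil\sqrt n\rceil$ and put $S_j=\sum_i\xi_j(X_i)$. By Jensen's inequality under $Q^n$,
$$\log\int\max_Jp_J(\underline x)\ge E_Q\max_{j\le M}S_j-n\kappa,$$
and $n\kappa=O(\sqrt n)=o(n\epsilon)$. Given $Z_1,\dots,Z_n$, the $S_j$ are independent with variance $s^2=\sum_iv(Z_i)$, and $s^2/n\to\omega^2$ in probability.

We use Kolmogorov's lower exponential bound [9, Lemma 8.1]. It concerns a sum $S$ of independent centered variables, each bounded by $b$, with total variance $s^2$. For each $\eta>0$ it gives
$$P(S>xs)\ge e^{-(1+\eta)x^2/2},$$
provided $x$ is large enough and $xb/s$ is small enough, in terms of $\eta$ alone.

Take $0<\eta<1$ and $x=(1-\eta)\sqrt{2\log M}$, which is permitted because $\rho=o(n)$. Except on a set of $Z$ values of vanishing probability, each $S_j$ exceeds $xs$ with conditional probability at least $M^{-(1-\eta)}$. Hence the maximum exceeds $xs$ with probability tending to one. Its negative part has mean at most $E|S_1|\le\omega\sqrt n$. Letting $\eta\downarrow0$, the regret is at least $(1-o(1))\,\omega n\epsilon$.

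*Risk.* Fix $\eta>0$, take $K=\lceil(1+\eta)\omega/\epsilon\rceil$, and let $J$ be uniform. As in the normal means problem [5], this places the coefficients just below the level at which they can be located.

Indeed, suppose that $j_2,\dots,j_K$ are revealed, and let $dR\propto\exp\{K^{-1}\sum_{k\ge2}\xi_{j_k}\}dQ$. Then $P_J$ is the exponential tilt of $R$ by $\xi_{j_1}/K$. By (10), the variance of $\xi_{j_1}$ under $R$ tends to $\omega^2$. Under $P_J^n$, the log-likelihood ratio $\Lambda=\log(dP_J^n/dR^n)$ therefore has mean
$$(1+o(1))\frac{n\omega^2}{2K^2}=(1+o(1))\frac\rho{(1+\eta)^2}$$
and variance $O(n/K^2)=O(\rho)$. Put $t=\rho/(1+\eta)$. Changing measure to $R^n$ on $\{\Lambda\le t\}$ shows that any guess of $j_1$ is correct with probability at most
$$P_J^n(\Lambda>t)+\frac{e^t}M.$$
Both terms tend to zero, the first by Chebyshev's inequality. The same holds in every block.

Let $J'$ be a draw from the posterior, independent of $J$ given the data. Let $m$ count the blocks in which $J$ and $J'$ differ. We have just shown that $Em=(1-o(1))K$. Apply (10) with $K-m$ coefficients equal to $1/K$ and $2m$ coefficients equal to $1/(2K)$. With (11), this gives
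$$H^2(P_J,P_{J'})=\frac{\omega^2m}{2K^2}+O(K^{-2}).$$
The squared $L_2$ error in estimating $\sqrt{p_J}$ is at least its posterior variance. So every estimator satisfies
$$E\,d(P_J,\hat P)\ge EH^2(P_J,\hat P)\ge\tfrac12EH^2(P_J,P_{J'})=(1-o(1))\frac{\omega\epsilon}{4(1+\eta)}.$$

*Approximation.* Now take $p=K^2$, $t_0=V/p$ and $f=t_0\sum_{j\le p}T_j$. Let $g=\sum_{j\in I}\theta_jT_j$ with $|I|=K$, and write $\psi_z(t)=\log E[e^{tT}\mid Z=z]$. Under both $P_f$ and $P_g$, the $T_j$ are independent given $Z$. The chain rule gives
$$D(f\|g)\ge D(P_f^Z\|P_g^Z)+\sum_{j\in I}\gamma(\theta_j),$$
where
$$\gamma(t)=E_f\big[\psi_Z(t)-\psi_Z(t_0)-(t-t_0)\psi_Z'(t_0)\big].$$
As $K\to\infty$, the marginal $P_f^Z$ tends to $Q^Z$. The function $\gamma$ is convex with minimum zero at $t_0$, and $\gamma''(t)\to\omega^2/V^2$ as $t\to0$ and $K\to\infty$.

We need only consider sequences $g$ with $D(f\|g)\le\omega^2/K$. For these, convexity forces $\max_j|\theta_j|\to0$, and so
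$$\sum_{j\in I}\gamma(\theta_j)=\Big(\frac{\omega^2}{2V^2}+o(1)\Big)\sum_{j\in I}(\theta_j-t_0)^2.$$
In particular $\sum_j\theta_j^2=O(1/K)$. Consequently
$$P_g^Z(z)\propto P_0^Z(z)\exp\Big\{\frac{F(z)}V\sum_j\theta_j+O(1/K)\Big\}.$$
This marginal must tend to $Q^Z$. Since $F$ is not constant, $\sum_j\theta_j\to V$. As $Kt_0\to0$, the Cauchy–Schwarz inequality gives $D(f\|g)\ge(1-o(1))\omega^2/(2K)$.

Letting $\eta\downarrow0$ and $\omega\uparrow W$, we obtain all three lower bounds.

*Theorem 3.1:* In the setting of Theorem 1.1,
$$\liminf\frac{\mathrm{Reg}_{n,p}(V)}{n\epsilon}\ge W,\qquad\liminf\frac{\mathrm{Risk}_{n,p}(V)}\epsilon\ge\frac W4,\qquad\liminf K\,\mathrm{App}_K(V)\ge\frac{W^2}2.$$
Dictionaries on finite sample spaces suffice, and the risk bound holds also for the loss $H^2$.

## IV. ATTAINMENT OF THE RISK CONSTANT

It remains to bound the minimax risk above by $(W/4+o(1))\epsilon$. Fix an admissible dictionary and a finitely supported prior on $\mathcal F_V$. All estimates below are uniform in both.

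Draw $f$ from the prior and $\underline X$ from $P_f^n$. Then draw $f'$ from the posterior, independently of $f$ given $\underline X$. The joint law is unchanged when $f$ and $f'$ are interchanged, a symmetry known in statistical physics as the Nishimori identity. With $P_n$ the empirical measure, put
$$Y=(P_n-P_f)(f'-f),\qquad\Lambda=\log\frac{p_f(\underline X)}{p_{f'}(\underline X)}.$$
The normalizing constants cancel in $D(f\|f')-\Lambda/n$, and the symmetry gives $E\Lambda=0$. Thus
$$D(f\|f')=Y+\Lambda/n,\qquad ED(f\|f')=EY.\tag{12}$$

We bound $Y$ using representers with slightly fewer terms than before. Set
$$\tau=\log(1/\epsilon),\qquad K=\lceil1/(\epsilon\tau^3)\rceil.$$
For large $n$ we have $K\epsilon\le2\tau^{-3}$. Since $\tau\le\log n=O(\rho)$, inequality (7) still gives $\log N_K\le(1+o(1))K\rho$.

For $g\in\mathcal F_V$ write $\sigma^2(g)=\mathrm{Var}_f(g-f)$. Let $u$ be either $\log(p_g/p_f)$ or $g-f-E_f(g-f)$. By (3), $E_fe^{c|u|}\le C$. Hence there is a constant $b$ such that, for large $n$,
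$$E_f\big[u^2e^{c|u|/2};\,|u|>b\tau\big]\le\epsilon^2.\tag{13}$$
For the first choice of $u$, use $|u|\le(2+|u|)\,|e^{u/2}-1|$ on $\{|u|\le b\tau\}$. This gives a comparison of the kind found in [18]:
$$\sigma^2(g)\le C\tau^2H^2(f,g)+\epsilon^2.\tag{14}$$

For the second choice of $u$, fix $\eta>0$ and put $s(g)^2=\sigma^2(g)+\eta/K$. We use $e^x-1-x\le x^2e^{|x|}/2$ and (13). For $0<t=O(\tau^{-3})$ they give
$$\log E_fe^{tu}\le\frac{t^2}2\big(e^{tb\tau}\sigma^2(g)+\epsilon^2\big)\le(1+o(1))\frac{t^2s(g)^2}2.$$
The value $t=(1+\eta)\sqrt K\epsilon/s(g)$ is at most $(1+\eta)K\epsilon/\sqrt\eta$, so it is allowed. Given $f$, Chernoff's bound yields
$$P\big\{(P_n-P_f)(g-f)>(1+\eta)\sqrt K\,\epsilon\,s(g)\big\}\le\exp\{-(1+\eta)^2(1-o(1))K\rho\}.$$
Thus, outside an event of probability $e^{-\eta K\rho}$, this deviation occurs for none of the $N_K$ representers.

Now take any $g\in\mathcal F_V$ and average over its random representer $\tilde g$. We have
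$$\tilde E\sigma^2(\tilde g)\le\sigma^2(g)+\frac{E_fv_g}K.$$
By (3), $v_g$ has bounded second moment under both $P_f$ and $P_g$. The Cauchy–Schwarz inequality and (4) then give $E_fv_g\le W^2+CH(f,g)$. Take $g=f'$, write $H=H(f,f')$, and apply (14). Outside the exceptional event,
$$Y\le(1+\eta)\,\epsilon\,\big(W^2+\eta+CH+CK\tau^2H^2+K\epsilon^2\big)^{1/2}.\tag{15}$$

Next we control $\Lambda$. Let $q$ be the marginal density of the data, and let $S=\int\sup_{g\in\mathcal F_V}p_g(\underline x)$. Each of the events
$$p_{f'}(\underline X)<e^{-n\epsilon}q(\underline X),\qquad\sup_gp_g(\underline X)>e^{n\epsilon}S\,q(\underline X)$$
has probability at most $e^{-n\epsilon}$. For the first, use that $\underline X$ has density $p_{f'}$ given $f'$. For the second, use Markov's inequality under $q$. Outside these events, (8) gives $\Lambda\le Cn\epsilon$.

Let $\mathcal G$ be the event that none of the three exceptions occurs. Its complement has probability smaller than every fixed power of $\epsilon$. On $\mathcal G$, (12) and (15) give
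$$H^2\le C\epsilon+C\epsilon\tau\sqrt K\,H.$$
Since $K\epsilon\tau^2\to0$, this implies $H^2\le C\epsilon$. Substituting back in (15),
$$Y\le(1+\eta)\,\epsilon\,(W^2+\eta+o(1))^{1/2}\qquad\text{on }\mathcal G.$$

Off $\mathcal G$ we use $|Y|\le2V\max_h|(P_n-P_f)h|$. By (3) and Chernoff's bound, this maximum exceeds $x$ with probability at most $2p\,e^{Cn-cnx}$. It therefore has bounded second moment, and the complement of $\mathcal G$ contributes $o(\epsilon)$ to $EY$. Letting $\eta\downarrow0$ in (12), we get
$$ED(f\|f')\le(W+o(1))\epsilon.$$

Put $\Delta=H^2/2$. The inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ gives $4H^2\le D(f\|f')+D(f'\|f)$. By the symmetry, and by the bound on $H^2$ on $\mathcal G$,
$$E\Delta\le(W/4+o(1))\epsilon,\qquad E\Delta^2=O(\epsilon^2).\tag{16}$$

To obtain an estimator, let $\phi=E[\sqrt{p_f}\mid\underline X]$ and $\hat p=\phi^2/\|\phi\|_2^2$. Its affinity $A=\int\sqrt{p_f\hat p}$ satisfies
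$$1-A\le E[\Delta\mid f,\underline X],\qquad E[A\mid\underline X]=\|\phi\|_2=\big(1-E[\Delta\mid\underline X]\big)^{1/2}.$$
Any two members $f,g$ of the ball have affinity $c_{(f+g)/2}/\sqrt{c_fc_g}\ge B^{-2}$. Hence $\hat p$ has affinity at least $B^{-2}$ with every member, and $-2\log A\le2(1-A)+C(1-A)^2$. Using $1-\sqrt{1-x}\le(x+x^2)/2$ and (16),
$$E\,d(P_f,\hat P)\le E\Delta+CE\Delta^2\le(W/4+o(1))\epsilon.$$

Finally we pass from Bayes risk to minimax risk. Restrict estimates to densities having affinity at least $B^{-2}$ with every member of $\mathcal F_V$. The loss is then bounded and Lipschitz in $\sqrt{p_f}$. On a finite subset of $\mathcal F_V$, the risk vectors of randomized estimators form a bounded convex set, so the minimax risk equals the supremum of the Bayes risks. The ball is compact in Hellinger distance, and for fixed $n$ these risk functions are equicontinuous. Passing to fine nets gives the following, which completes the proof of Theorem 1.1.

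*Theorem 4.1:* In the setting of Theorem 1.1, $\limsup\mathrm{Risk}_{n,p}(V)/\epsilon\le W(V)/4$.

COMMENT ON THE ESTIMATOR: The procedure attaining $1/4$ depends on $V$ and comes from a minimax argument. We do not claim this constant for penalized likelihood. By Theorems 2.2 and 3.1, the penalized estimator attains the worst-case Hellinger risk within a factor depending only on $a$, at every fixed positive radius up to $\bar V$.

## V. EVALUATION FOR ORLICZ CONDITIONS AND GAUSSIAN GRAPHICAL MODELS

For a pair $(T,Z)$, let $Q$ be its law tilted by $e^F$, and let $\|\cdot\|$ be the $L_2(Q)$ norm. The ratio in (2) equals
$$V^2\|T\|^2-\|F\|^2.$$
Under the condition $|T|\le1$ this is at most $V^2$, with equality for a fair sign and constant $Z$.

Next consider the condition $E\exp(|T|^q)\le2$, where $q\ge1$. Then $E|T|\le1$, so $Ee^F\ge e^{-V}$ and
$$E_Q\exp(|T|^q-F)\le2e^V.$$
It follows that $\|(|T|^q-F)_+\|\le V+\log2+\sqrt2\le V+3$. With $L=\|T\|$, we get $\|F\|\ge L^q-V-3$. Therefore
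$$W(V)^2\le\sup_{L\ge0}\big\{V^2L^2-(L^q-V-3)_+^2\big\}.\tag{17}$$

For a lower bound, let $Z$ indicate an event of probability $e^{-L^q}$. Set $T=0$ off this event. On it let $T=\pm L$, with the sign biased so that $F=m$, where $0\le m\le VL$. This $T$ is admissible, and so
$$W(V)^2\ge\frac{V^2L^2-m^2}{1+e^{L^q-m}}.\tag{18}$$

If $q>1$, take $L^{2q-2}=V^2/q$ and $m=L^q+V$, which is allowed for large $V$. Both (17) and (18) are then asymptotic to $V^{2q/(q-1)}\max_{x\ge0}(x^2-x^{2q})$.

If $q=1$ and $V<1$, replace $V+3$ by $4$ in (17) to obtain $16V^2/(1-V^2)$. In (18) take $L=1/(1-V)$ and $m=V^2L$, which gives at least $V^2/(9(1-V^2))$.

Lastly, suppose that $V_c=\infty$ and that admissible variables are not uniformly bounded. For every $L$, some variable equal to $\pm L$ on an event of positive probability, and to zero elsewhere, is admissible. Bias its sign so that $F=VL/2$ on that event. As $V\to\infty$, the law $Q$ concentrates there, so $\liminf W(V)/V\ge\sqrt3L/2$. We collect these evaluations.

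*Theorem 5.1:*

(a) Under $|T|\le1$, we have $W(V)=V$.

(b) Under $E\exp(|T|^q)\le2$ with $q>1$, we have $V_c=\infty$ and, as $V\to\infty$,
$$W(V)\sim(1-1/q)^{1/2}\,q^{-1/(2q-2)}\,V^{q/(q-1)}.$$
In the sub-Gaussian case $q=2$ this is $V^2/2$.

(c) Under $Ee^{|T|}\le2$, we have $V_c=1$ and, for $V<1$,
$$\frac V{3\sqrt{1-V^2}}\le W(V)\le\frac{4V}{\sqrt{1-V^2}}.$$

(d) If $V_c=\infty$, then $W(V)/V\to\infty$ as $V\to\infty$, unless admissible variables are uniformly bounded.

Part (c) shows why the variance of the representer is the right quantity. Take $L=1/(1-V)$, let $h$ be $L$ times the indicator of an event of probability $e^{-L}$, and put $f=Vh$. Under $P_f$, the standard deviation of $h$ has order $(1-V)^{-1}$ as $V\uparrow1$. A bound through the largest standard deviation of a term must carry that factor, whereas the true order is $(1-V)^{-1/2}$.

We finish with the Gaussian graphical model. Let $P_0$ be standard normal on $\mathbb R^{m+2}$, and let $\mathcal H=\{x_ix_j:i<j\}$. The precision matrix has unit diagonal and off-diagonal entries $-\theta_{ij}$. This dictionary satisfies the moment condition $Ee^{t|T|}\le E_0e^{t|x_1x_2|}$ for all $0<t<1$, for which $V_c=1$. Theorem 2.2 thus applies at every radius below one.

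Now let $V>1$ and put $b^2=1/(4\max\{n,m\})$. For a sign vector $s\in\{-1,1\}^m$ take
$$f_s=\beta x_1x_2+\alpha\sum_{j=1}^ms_jx_1x_{j+2},\qquad1-\beta^2-m\alpha^2=\alpha^2/b^2.$$
For small $\alpha>0$ this determines $\beta\in(0,1)$, and the $\ell_1$ norm $\beta+m\alpha$ is at most $V$. Completing squares shows that $\alpha x_1$ is $N(0,b^2)$. Given $x_1$, the other coordinates are independent with unit variance, and $x_{j+2}$ has mean $s_j\alpha x_1$. If $s$ and $s'$ differ in $k$ places, then $kb^2\le1/4$ and
$$H^2(f_s,f_{s'})=2\big(1-(1+kb^2)^{-1/2}\big)\ge\frac{kb^2}2,\qquad D(f_s\|f_{s'})=2kb^2.$$

We apply Assouad's argument [17] with $s$ uniform. By Pinsker's inequality, the sample distributions for neighboring sign vectors are within total variation $b\sqrt n\le1/2$. So every estimate of $s$ makes at least $m/4$ errors on average. Given $\hat P$, let $\hat s$ index the nearest $P_{f_s}$ in Hellinger distance. Then $H(f_s,f_{\hat s})\le2H(P_{f_s},\hat P)$, and the average Hellinger risk of $\hat P$ is at least $mb^2/32$.

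*Theorem 5.2:* Consider centered Gaussian laws on $\mathbb R^{m+2}$, $m\ge1$, whose precision matrices are positive definite with unit diagonal and satisfy $\sum_{i<j}|\theta_{ij}|\le V$. For $V<1$, the minimax risk in $H^2$ is at most $C_V\sqrt{\log(m+2)/n}$. For every $V>1$ it is at least $\min\{1,m/n\}/128$.
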